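\documentclass[11pt,a4paper]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{\bfseries Finite validation in high dimension:\\
an exact threshold on every instance under curvature bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\emergencystretch=2em
\maketitle

\begin{abstract}
We determine which statements about given objectives on $\R^n$ can be
validated from curvature bounds and subexponentially many evaluations. The
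statements may involve several objectives and several universally
quantified points, through function values and inner products of points,
gradients and fixed vectors. Every instance defines an explicit compact
convex set in a space whose dimension does not depend on $n$. A statement
that holds on this set with some tolerance is validated with a
dimension-free number of gradient evaluations. A statement that fails on it
with some tolerance requires $e^{\Omega(n)}$ evaluations in any region of
fixed radius, even for randomized procedures that observe all derivatives
and are designed for that instance. When the curvature bounds hold with a
margin, no restriction on the evaluation points is needed, and a
one-parameter family of convex sets determines the order of the exponent.
For a target and a surrogate we obtain the best validatable discrepancy in
closed form. The range in which curvature improves the one-sided surrogate
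certificate is exponentially expensive on every instance. The same method
shows that the $\alpha$BB bound of global optimization is optimal on every
instance among subexponential black-box certificates.
\end{abstract}

\section{Introduction}

Let a surrogate $\widetilde F$ with minimum $m$ select the set
$\A_\varepsilon=\{\widetilde F\le m+\varepsilon\}$, and let $F$ be a target
with minimum $F^\star\ge\ell$. For $\mu$-strongly convex and $L$-smooth
pairs, Bounja, Achchab and Sakat \cite{BAS} found the exact worst-case
target loss on $\A_\varepsilon$ in terms of a bound on
\[
\delta_{+,\varepsilon}
=\sup_{x\in\A_\varepsilon}\bigl[F(x)-T_\ell(\widetilde F(x))\bigr]_+,
\qquad T_\ell(u)=\max\{u,\ell\}.
\]
They validate such a bound on a finite net, whose size is exponential in
the dimension, and leave efficient validation open. The same difficulty
arises whenever a statement about all points of a region must be deduced
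from curvature bounds and finitely many evaluations. Worst-case complexity
theory shows that some objectives are expensive. It does not say what can
be proved about the objectives at hand.

We answer this question for \emph{every} instance and every statement that
depends on finitely many function values and inner products. Call the list
of these numbers a \emph{profile}, and let $V$ be the set of profiles that
the statement excludes. We associate with each instance $P$ a compact
convex set $\K_0(P)$ containing its true profiles. It is defined by the
usual interpolation inequalities, one matrix inequality, and two convex
inequalities for each point and objective. Theorem~\ref{thm:threshold}
shows that, for a fixed tolerance $\eta$,
\begin{equation}\label{eq:intro}
\begin{aligned}
\dist(V,\K_0(P))>\eta
&\quad\Longrightarrow\quad O(1)\text{ evaluations suffice},\\
V\text{ contains an $\eta$-ball centered in }\K_0(P)
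&\quad\Longrightarrow\quad e^{\Omega(n)}\text{ evaluations are necessary}.
\end{aligned}
\end{equation}
The lower bound assumes either a bounded evaluation region or a margin in
the curvature bounds; it is false without both
(Remark~\ref{rem:necessary}). In particular, if $V$ is convex and concerns
$p$ points and $q$ objectives, then $2pq+1$ well-placed gradient
evaluations prove, up to a vanishing tolerance, whatever $e^{o(n)}$
evaluations can prove. Theorem~\ref{thm:rate} gives upper and lower bounds
of the same order for the exponent beyond the threshold.

For the surrogate problem, the best validatable upper bound on $F$ over
$\A_\varepsilon$ is
\[
\Lambda=\max_{z\in\A_\varepsilon}
\Bigl\{F(z)+\frac L\mu\bigl(m+\varepsilon-\widetilde F(z)\bigr)\Bigr\},
\]
and the best validatable discrepancy is $[\Lambda-T_\ell(m+\varepsilon)]_+$
(Theorem~\ref{thm:surrogate}). Every budget for which the envelope of
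\cite{BAS} improves their general certificate is exponentially expensive,
even if the surrogate is known completely (Corollary~\ref{cor:barrier}).
Two further consequences hold on every objective. Subexponentially many
evaluations cannot improve the best single quadratic upper model on a box,
a product grid or a ball (Theorem~\ref{thm:global}). Nor can they improve
the worst-case guarantee of a fixed-step method over a ball of starting
points centered at a minimizer (Corollary~\ref{cor:pep}).

\paragraph{Relation to previous work.}
Exponential worst-case bounds for global optimization are classical, as is
the device of hiding a perturbation in a random direction
\cite{NY,Brieden}. Worst-case guarantees under Lipschitz gradients are
given in \cite{Vinod}. Instance-dependent bounds for certified Lipschitz
optimization appear in \cite{HJL,BCG,Zhao}. Their upper and lower estimates
differ by a factor exponential in the dimension, so they do not locate a
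threshold such as \eqref{eq:intro}. Gram matrices and interpolation
inequalities come from performance estimation \cite{DT,THG}, which
describes a whole function class, possibly conditioned on observed data
\cite{GSW}. Lemma~\ref{lem:plant} is a variant of the extension theorems in
\cite{Wells,THG}, and the matrix inequality in $\K_0$ is Shor's relaxation
\cite{Shor}. The upper bounds in Theorem~\ref{thm:global} are the
$\alpha$BB bound \cite{MF,Adjiman} on boxes and the dual curvature bound of
\cite{SF} on balls. The contribution here is the set $\K_0(P)$ and its
\emph{completeness}: on no instance can a subexponential procedure do
better than this convex relaxation.

Sections~\ref{sec:claims}--\ref{sec:jets} introduce the model and the
extension lemma. The threshold and the exponent are established in
Sections~\ref{sec:threshold}--\ref{sec:rate}, and
Section~\ref{sec:applications} contains the applications. The letter $C$
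denotes absolute constants.

\section{Claims and their validation cost}\label{sec:claims}

For real $\mu\le L$, let $\F_{\mu,L}$ consist of the differentiable
$f:\R^n\to\R$ for which $f-\frac\mu2\|\cdot\|^2$ and
$\frac L2\|\cdot\|^2-f$ are convex. Negative $\mu$ is allowed. With
$\Delta=L-\mu>0$, we say that $f$ has \emph{margin} $\gamma\in[0,1/2]$ if
\[
f\in\F_{\mu+\gamma\Delta,\,L-\gamma\Delta}.
\]
Every member of $\F_{\mu,L}$ has margin $0$. A positive margin is a
property of the instance, and a certifier may not assume it.

\subsection{Profiles}

Consider objectives $f_j\in\F_{\mu_j,L_j}$, $1\le j\le q$, with
$\mu_j<L_j$, and statements about points of a ball $\overline B(x_0,R)$.
After one evaluation at $x_0$, replace $f_j$ by
\[
P_j(x):=\frac{f_j(x_0+Rx)-f_j(x_0)-R\ip{\nabla f_j(x_0)}x
-\frac12\mu_jR^2\|x\|^2}{(L_j-\mu_j)R^2}.
\]
Accordingly, an \emph{instance} is a tuple $P\in\F_{0,1}^q$ with $P_j(0)=0$
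and $\nabla P_j(0)=0$. It has margin $\gamma$ if every $P_j$ belongs to
$\F_{\gamma,1-\gamma}$.

Fix known vectors $e_1,\ldots,e_r$ of norm at most one, called
\emph{anchors}, whose span contains the gradients $\nabla f_j(x_0)$. For
points $y_1,\ldots,y_p$ of the unit ball, put $a_{ij}=\nabla P_j(y_i)$ and
$v_{ij}=P_j(y_i)$, and form
\begin{equation}\label{eq:Z}
Z=(e_1,\ldots,e_r,\ y_1,\ldots,y_p,\ a_{11},\ldots,a_{pq})\in\R^{n\times\nu},
\qquad \nu=r+p+pq.
\end{equation}
The pair $\pi=(G,v)$ with $G=Z^\top Z$ is a \emph{profile} of $P$.
Distances between profiles are measured in the entrywise maximum norm.

A \emph{claim} is specified by a set $V$ and asserts that no profile of the
instance lies in $V$. The values $f_j(x_0+Ry_i)$ are affine functions of
the profile. So are all inner products among the displacements $Ry_i$, the
gradients $\nabla f_j(x_0+Ry_i)$ and the anchors. Thus a violation of a
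discrepancy bound is described by three linear inequalities, with $p=1$ and
$q=2$. An unknown minimum is represented by an additional point with
vanishing gradient. Gradient-domination inequalities, quadratic Lyapunov
conditions and guarantees for fixed-step methods are claims as well.

\subsection{Certifiers}

A \emph{certifier} evaluates the instance at adaptively chosen points,
possibly at random, and may accept. It is \emph{sound} for $V$ if it
accepts each instance violating the claim with probability at most $1/3$.
For $D\in(0,\infty]$, let $N_D(P,V)$ be the least $N$ such that some sound
certifier, evaluating only at points of norm at most $D$, accepts $P$
within $N$ evaluations with probability at least $2/3$. The certifier may
be designed for $P$.

In all lower bounds, an evaluation at $x$ may reveal the germs of the
objectives at $x$, and hence every derivative that exists. All upper bounds
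are deterministic, never accept a false claim, and use only values and
gradients.

\begin{lemma}[Indistinguishability]\label{lem:hybrid}
Let $P'$ be a random instance that always violates the claim. Suppose that,
for each admissible point $x$, one has $P'=P$ near $x$ outside an event of
probability at most $\varpi$. Then validating the claim on $P$ requires at
least $1/(3\varpi)$ evaluations.
\end{lemma}

\begin{proof}
Run the certifier on $P$ for $N$ evaluations, independently of $P'$. By a
union bound and averaging, there is a realization of $P'$ that agrees with
$P$ near all evaluation points with probability at least $1-N\varpi$. On
that event the two runs coincide. Hence $2/3-N\varpi\le1/3$.
\end{proof}

We use two standard facts about spheres. If $u$ is uniform on the unit
sphere of a $k$-dimensional subspace and $\|e\|\le1$, then \cite{Ball}
\begin{equation}\label{eq:cap}
\mathbb P\{\ip ue\ge\tau\}\le\exp(-k\tau^2/2)\qquad(\tau\ge0).
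\end{equation}
Conversely, for $0\le\tau\le1/\sqrt2$ there are at most
$Cn^2\exp(n\tau^2)$ unit vectors $u_l\in\R^n$ such that \cite{BW}
\begin{equation}\label{eq:cover}
\max_l\ip{u_l}w\ge\tau\|w\|\qquad(w\in\R^n).
\end{equation}

\section{Jets and local modifications}\label{sec:jets}

A \emph{jet} $J=(y,a,v)$ consists of a point, a gradient and a value.
Attach to it
\[
b:=y-a,\qquad \alpha:=v-\tfrac12\|a\|^2,\qquad \beta:=\ip ab-\alpha.
\]
For two jets define
\begin{equation}\label{eq:I}
I(J,J'):=\alpha+\beta'-\ip b{a'}
=v-v'-\ip{a'}{y-y'}-\tfrac12\|a-a'\|^2.
\end{equation}
In this section $P$ is a single function in $\F_{0,1}$. Its jet at $x$ is
$J_x$, with coordinates $a_x,b_x,\alpha_x,\beta_x$.

We recall the Moreau decomposition \cite{Moreau,Rockafellar}. The members
of $\F_{0,1}$ are exactly the functions
$P(x)=\min_b\{\psi(b)+\frac12\|x-b\|^2\}$ with $\psi$ closed, proper and
convex. Here
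\[
\varphi:=P^*-\tfrac12\|\cdot\|^2,\qquad \psi=\varphi^*.
\]
As $x$ varies, $(b_x,a_x)$ runs through the graph of $\partial\psi$, with
$\alpha_x=\psi(b_x)$ and $\beta_x=\varphi(a_x)$. Consequently
$I(J_x,J_{x'})\ge0$, and
\begin{equation}\label{eq:tangents}
\psi(b)=\sup_x\{\ip{a_x}b-\beta_x\},\qquad
\varphi(a)=\sup_x\{\ip a{b_x}-\alpha_x\}.
\end{equation}
If $P$ has margin $\gamma>0$, then $\psi,\varphi\in\F_{\gamma,1/\gamma}$.
If $P$ and $\nabla P$ vanish at the origin, then $\psi$ and $\varphi$ are
nonnegative and vanish there, and $\|a_x\|,\|b_x\|\le\|x\|$. Replacing $P$
by $\frac12\|\cdot\|^2-P$ exchanges $(a,\beta,\varphi)$ with
$(b,\alpha,\psi)$. We therefore write arguments for $\psi$ only.

\begin{lemma}[Insertion of jets]\label{lem:plant}
Let $h\ge0$, and let $J_i=(y_i,a_i,v_i)$, $1\le i\le p$, satisfy
$I(J_i,J_{i'})\ge0$ for all $i,i'$. Put
\[
\Omega:=\{x:\ I(J_i,J_x)\ge-h\text{ and }I(J_x,J_i)\ge-h\text{ for all }i\}.
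\]
There is $P'\in\F_{0,1}$ with the same values and gradients as $P$ on
$\Omega$ and with $|P'(y_i)-v_i|\le h$ for all $i$. If $h=0$, then also
$\nabla P'(y_i)=a_i$.
\end{lemma}

\begin{proof}
Let $P'$ be the Moreau envelope of
\[
\psi'(b):=\max\Bigl\{\sup_{x\in\Omega}\bigl(\ip{a_x}b-\beta_x\bigr),\
\max_i\bigl(\ip{a_i}b-\beta_i-h\bigr)\Bigr\}.
\]
The hypotheses give $\psi'(b_i)\le\alpha_i+h$. Thus $\psi'$ is proper and
$P'(y_i)\le v_i+h$. Taking the envelope of the $i$th affine function gives
\[
P'(x)\ge v_i+\ip{a_i}{x-y_i}-h\qquad(x\in\R^n).
\]
This proves the assertions at $y_i$. For $x\in\Omega$, every affine
function in the definition of $\psi'$ is at most $\alpha_x$ at $b_x$, with
equality for the one indexed by $x$. Hence $\psi'(b_x)=\alpha_x$ and
$a_x\in\partial\psi'(b_x)$, so $J_x$ is the jet of $P'$ at $x$.
\end{proof}

\section{Exact validation threshold}\label{sec:threshold}

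Let $G\succeq0$ be a $\nu\times\nu$ matrix indexed as in \eqref{eq:Z}.
Write $\ip\cdot\cdot_G$ for the inner products that $G$ assigns to
combinations of the columns, and put $b_{ij}=y_i-a_{ij}$. For $\pi=(G,v)$,
the quantities
\[
\alpha_{ij}:=v_{ij}-\tfrac12\|a_{ij}\|_G^2,\qquad
\beta_{ij}:=\ip{a_{ij}}{b_{ij}}_G-\alpha_{ij}
\]
are linear in $\pi$. Let $\Pi$ be the set of such $\pi$ for which the
anchor block of $G$ is the Gram matrix of the anchors, $\|y_i\|_G\le1$,
$\alpha_{ij},\beta_{ij}\ge0$, and
\begin{equation}\label{eq:pair}
\alpha_{ij}+\beta_{i'j}\ge\ip{b_{ij}}{a_{i'j}}_G
\qquad(i\ne i',\ 1\le j\le q).
\end{equation}
Every profile of every instance lies in $\Pi$, so we take $V\subset\Pi$. On
$\Pi$,
\begin{equation}\label{eq:bounded}
\|a_{ij}\|_G^2+\|b_{ij}\|_G^2+2\alpha_{ij}+2\beta_{ij}=\|y_i\|_G^2\le1.
\end{equation}
Thus $\Pi$ is compact and convex, with entries in $[-1,1]$.

A matrix $Z\in\R^{n\times\nu}$ is \emph{admissible} for $\pi$ if its first
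$r$ columns are the anchors and
\[
Z^\top Z\preceq G.
\]
From now on $y_i,a_{ij},b_{ij}$ denote the vectors read from $Z$, and the
$a_{ij}$ need not be gradients. For $t\ge0$, let $\K_t(P)$ be the set of
$\pi\in\Pi$ for which some admissible $Z$ satisfies, for all $i,j$,
\begin{equation}\label{eq:K}
\begin{aligned}
\psi_j(b_{ij})+\tfrac t2\bigl(\|b_{ij}\|_G^2-\|b_{ij}\|^2\bigr)&\le\alpha_{ij},\\
\varphi_j(a_{ij})+\tfrac t2\bigl(\|a_{ij}\|_G^2-\|a_{ij}\|^2\bigr)&\le\beta_{ij}.
\end{aligned}
\end{equation}
Here $\psi_j,\varphi_j$ are the functions associated with $P_j$. The sets
$\K_t(P)$ are compact, decrease with $t$, and contain all profiles of $P$.
If $P$ has margin $\gamma$ and $t\le\gamma$, the constraints are jointly
convex in $(\pi,Z)$. In particular, $\K_0(P)$ is always convex.

The difference $G-Z^\top Z$ will be realized in random directions that few
evaluations can detect. Three lemmas are needed. Let $\pi^\circ\in\Pi$
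describe orthonormal points $y_i$, orthogonal to the anchors, with
$a_{ij}=y_i/2$ and $v_{ij}=1/4$. Let $Z^\circ$ consist of the anchors and
zero columns. At $(\pi^\circ,Z^\circ)$, \eqref{eq:pair} has slack $1/4$ and
\eqref{eq:K} has slack $(1-t)/8$, for every instance.

\begin{lemma}[Approximate feasibility]\label{lem:repair}
Let $P$ have margin $\gamma\ge0$, and let $0\le t\le\gamma/2$. Let
$\pi=(G,v)$ have entries in $[-2,2]$, the correct anchor block, and
$\|y_i\|_G\le1$. Let $Z$ be admissible for $\pi$. If \eqref{eq:pair} and
\eqref{eq:K} hold up to an error $\zeta\le1/11$, then
$\dist(\pi,\K_t(P))\le33\zeta$.
\end{lemma}

\begin{proof}
Mix $(\pi,Z)$ with $(\pi^\circ,Z^\circ)$, giving the latter weight
$11\zeta$. Its slacks are at least $3/32>1/11$, so by convexity the mixture
satisfies \eqref{eq:pair} and \eqref{eq:K}. The inequalities
$\alpha_{ij},\beta_{ij}\ge0$ follow from \eqref{eq:K}. Each entry of $\pi$
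has moved by at most $33\zeta$.
\end{proof}

\begin{lemma}[Separation from gradient evaluations]\label{lem:separate}
Fix a component $P_j$. Let $\|b\|\le1$, $0\le\alpha\le1/2$ and
$0<\tau\le1/4$. With $C\tau^{-2}\log(1/\tau)$ evaluations at points of norm
at most $\tau^{-2}$, one finds $x$ for which one of the following holds:
\begin{enumerate}
\item[(a)] $(b,\alpha)$ is at Euclidean distance at least $\tau^2/2$ from
the half-space $\{(b',\alpha'):\ip{a_x}{b'}-\beta_x\le\alpha'\}$;
\item[(b)] $\|b_x-b\|\le2\tau$ and $\psi_j(b_x)\le\alpha+2\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\lambda=\tau^2$ and iterate the contraction
$x\mapsto b+(1-\lambda)\nabla P_j(x)$ from the origin. The iterates have
norm at most $1/\lambda$. The step taken from $x$ is
$w=b-b_x-\lambda a_x$, and after the stated number of evaluations
$\|w\|\le\lambda^2$. Then
\[
\chi:=\ip{a_x}b-\beta_x-\alpha
=\alpha_x+\ip{a_x}{b-b_x}-\alpha
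\ge\alpha_x+\lambda\|a_x\|^2-\lambda-\alpha.
\]
If $\chi<\tau$, then $\alpha_x+\lambda\|a_x\|^2\le\alpha+2\tau\le1$. Since
$\alpha_x\ge0$, we get $\|b-b_x\|\le\tau+\lambda^2$, which gives (b).

Suppose $\chi\ge\tau$. The distance in (a) is $\chi/\sqrt{1+\|a_x\|^2}$. If
$\|a_x\|^2\le2/\lambda$, it is at least $\tau^2/\sqrt3$. Otherwise
$\chi\ge\lambda\|a_x\|^2-1\ge\lambda\|a_x\|^2/2$, and the distance is at
least $\tau/2$.
\end{proof}

\begin{lemma}[Hidden realization]\label{lem:hide}
Let $n\ge6\nu$ and $\pi\in\K_t(P)$. There is a random instance $P'$ having
$\pi$ as a profile such that, for each $x$, one has $P'=P$ near $x$ outside
an event of probability at most
\begin{enumerate}
\item[(a)] $2pq\exp\bigl(-nh^2/(4D^2)\bigr)$, if $\|x\|\le D$ and
\eqref{eq:K} holds with slack $h>0$;
\item[(b)] $2pq\exp(-n\gamma t/4)$, if $t>0$ and $P$ has margin $\gamma>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
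Let $Z$ be an admissible matrix satisfying \eqref{eq:K}, and put
$H=G-Z^\top Z\succeq0$. Let $E$ be the orthogonal complement of the columns
of $Z$ and, in case (b), of the vectors $\nabla\psi_j(b_{ij})$ and
$\nabla\varphi_j(a_{ij})$. Then $\dim E\ge n-3\nu\ge n/2\ge\nu$. Choose a
uniformly random orthonormal $\nu$-frame $U$ in $E$ and set
\[
Z':=Z+UH^{1/2}.
\]
We have $Z'^\top Z'=G$. The anchors are unchanged, because the
corresponding diagonal entries of $H$ vanish. The jets
$J_{ij}=(y_i',a_{ij}',v_{ij})$ read from $Z'$ therefore have coordinates
$\alpha_{ij},\beta_{ij}$, and \eqref{eq:pair} gives
$I(J_{ij},J_{i'j})\ge0$. Apply Lemma~\ref{lem:plant} with zero error to
each component. The origin belongs to $\Omega$, since
$\alpha_{ij},\beta_{ij}\ge0$. The result is an instance $P'$ with profile
$\pi$.

Fix $x$. Agreement at $x$ is ensured by $2pq$ inequalities; consider
$I(J_{ij},J_x)\ge0$, where $J_x$ is the jet of $P_j$. The vector
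$\xi=b_{ij}'-b_{ij}$ is uniform on a centered sphere of $E$, and
$\|\xi\|^2=\|b_{ij}\|_G^2-\|b_{ij}\|^2\le1$. Moreover
\begin{equation}\label{eq:split}
I(J_{ij},J_x)
=\bigl[\alpha_{ij}-\psi_j(b_{ij})\bigr]
+\bigl[\psi_j(b_{ij})+\varphi_j(a_x)-\ip{b_{ij}}{a_x}\bigr]
-\ip\xi{a_x}.
\end{equation}
Both brackets are nonnegative. If $\xi=0$, the inequality holds at every
point. Otherwise it holds near $x$ as soon as it is strict at $x$.

In case (a), the first bracket is at least $h$ and $\|a_x\|\le D$. Thus
\eqref{eq:split} can be nonpositive only if $\ip\xi{a_x}\ge h$. By
\eqref{eq:cap}, this has probability at most $\exp(-nh^2/(4D^2))$.

In case (b), put $u=a_x-\nabla\psi_j(b_{ij})$, which does not depend on
$U$. Strong convexity of $\varphi_j$ and the choice of $E$ give
\[
I(J_{ij},J_x)\ge\tfrac t2\|\xi\|^2+\tfrac\gamma2\|u\|^2-\ip\xi u.
\]
This can be nonpositive only if $u\ne0$ and
$\ip\xi u\ge\sqrt{\gamma t}\,\|\xi\|\|u\|$. The probability of that event
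is at most $\exp(-n\gamma t/4)$. A union bound completes both cases.
\end{proof}

\begin{theorem}[Exact threshold on every instance]\label{thm:threshold}
Let $P$ be any instance, let $V\subset\Pi$, and let $0<\eta\le1$.
\begin{enumerate}
\item[(i)] If $V$ is closed, convex and disjoint from $\K_0(P)$, then
$N_\infty(P,V)\le2pq$.
\item[(ii)] There is a deterministic sound certifier, depending on $V$ and
$\eta$ but not on $P$, that accepts whenever $\dist(V,\K_0(P))>\eta$. It
evaluates at points of norm at most $C\eta^{-2}$. The number of evaluations
is at most
\[
Cp^2q^2\eta^{-6}\log(2/\eta)\quad\text{for convex }V,
\qquad
(C/\eta)^{C\nu^2}\quad\text{for arbitrary }V.
\]
\item[(iii)] Suppose $n\ge6\nu$ and $V$ contains all points of $\Pi$ within
distance $\eta$ of some $\pi\in\K_0(P)$. If $P$ has margin $\gamma\ge0$,
then for every $D\in(0,\infty]$,
\begin{equation}\label{eq:lower}
N_D(P,V)\ge\frac1{6pq}
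\exp\Bigl(n\max\Bigl\{\frac{\gamma\eta}{32},
\frac{\eta^2}{1024D^2}\Bigr\}\Bigr).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
For closed convex $V$, the set
\[
M_V:=\{(\pi,Z):\ \pi\in V,\ Z\text{ admissible for }\pi\}
\]
is compact and convex. An evaluation at $x$ provides, for each $i,j$, two
affine functions of $(\pi,Z)$, which we call \emph{cuts}:
\[
\ip{a_x}{b_{ij}}-\beta_x-\alpha_{ij},\qquad
\ip{a_{ij}}{b_x}-\alpha_x-\beta_{ij}.
\]
Here $J_x$ is the jet of $P_j$. An instance that matches the observations
and violates the claim gives a point of $M_V$ at which all observed cuts
are nonpositive. The claim is therefore proved once no such point remains.

We first prove (i). By \eqref{eq:tangents}, some cut is positive at each
point of $M_V$. Compactness and the minimax theorem give a finite convex
combination of cuts with positive minimum on $M_V$. Group its terms
according to the $2pq$ constraints in \eqref{eq:K}. The average of a group
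has the form $\ip{\bar a}{b_{ij}}-\bar\beta-\alpha_{ij}$, with
$\bar\beta\ge\varphi_j(\bar a)$. Move $\bar a$ slightly toward a relative
interior point of the domain of $\varphi_j$. The function is
subdifferentiable at the new point and continuous along the segment. Hence
there are points $x$ with $(a_x,\beta_x)$ arbitrarily close to
$(\bar a,\varphi_j(\bar a))$. Since $\|b_{ij}\|\le1$, each group can be
replaced by a single cut while the combination stays positive on $M_V$.
These cuts require at most $2pq$ evaluations.

We now prove (ii) for convex $V$, which we may replace by its closure. Put
$\tau=\eta/C_0$, with a large absolute constant $C_0$. In each round,
choose a point of $M_V$ that satisfies all previous cuts and minimizes the
Euclidean norm of
\[
w=(a_{ij},b_{ij},\alpha_{ij},\beta_{ij})_{i,j}.
\]
Accept if there is no such point. Otherwise apply Lemma~\ref{lem:separate}
to the $2pq$ pairs $(b_{ij},\alpha_{ij})$ and $(a_{ij},\beta_{ij})$. If
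alternative (a) occurs, add its cut and continue. If it does not, stop
without accepting.

The feasible sets of vectors $w$ are convex and nested, so successive
minimizers satisfy
\[
\|w_{k+1}\|^2\ge\|w_k\|^2+\|w_{k+1}-w_k\|^2\ge\|w_k\|^2+\tau^4/4.
\]
By \eqref{eq:bounded}, $\|w\|^2\le pq$. There are thus at most
$1+4pq\tau^{-4}$ rounds with evaluations, which gives the stated count.

Suppose the procedure stops at $(\pi,Z)$ without accepting. Alternative (b)
supplies $\hat a_{ij},\hat b_{ij}$ within $2\tau$ of $a_{ij},b_{ij}$, with
\[
\psi_j(\hat b_{ij})\le\alpha_{ij}+2\tau,\qquad
\varphi_j(\hat a_{ij})\le\beta_{ij}+2\tau.
\]
The sums $\hat a_{ij}+\hat b_{ij}$ must be made independent of $j$. Put
$\vartheta=4\tau$ and
$x=(1-\vartheta)(y_i-\hat a_{ij}-\hat b_{ij})/\vartheta$, so that
$\|x\|\le1$. Using the jet of $P_j$ at $x$, set
\[
\tilde a_{ij}=(1-\vartheta)\hat a_{ij}+\vartheta a_x,\qquad
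\tilde b_{ij}=(1-\vartheta)\hat b_{ij}+\vartheta b_x.
\]
Their sum is $\tilde y_i=(1-\vartheta)y_i$. Since
$\alpha_x,\beta_x\le1/2$, convexity gives
$\psi_j(\tilde b_{ij})\le\alpha_{ij}+4\tau$ and
$\varphi_j(\tilde a_{ij})\le\beta_{ij}+4\tau$. The columns of the resulting
matrix $\tilde Z$ are within $C\tau$ of those of $Z$. Define
\[
\tilde G:=\tilde Z^\top\tilde Z+(G-Z^\top Z).
\]
Then $(\tilde G,v)$ is within $C\tau$ of $\pi$. Its anchor block is
unchanged, the norms of its points have not increased, and $\tilde Z$ is
admissible for it. Lemma~\ref{lem:repair}, with $t=0$ and $\zeta=C\tau$,
yields $\dist(\pi,\K_0(P))\le C\tau\le\eta$ for large $C_0$. Thus the
procedure accepts whenever $\dist(V,\K_0(P))>\eta$.

For arbitrary $V$, take a grid of cubes of side $\eta/2$. Run the preceding
procedure, with tolerance $\eta/2$, on the intersection of $\Pi$ with each
cube that meets $V$. There are at most $(C/\eta)^{2\nu^2}$ such cubes.

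Finally, we prove (iii). The profile
$\pi'=(1-\eta/2)\pi+(\eta/2)\pi^\circ$ belongs to $V$. Mixing the
admissible matrices in the same proportions shows that \eqref{eq:K} holds
at $t=0$ with slack $\eta/16$. By \eqref{eq:bounded}, it follows that
$\pi'\in\K_{\eta/8}(P)$. The two cases of Lemma~\ref{lem:hide}, combined
with Lemma~\ref{lem:hybrid}, give the two exponents in \eqref{eq:lower}.
\end{proof}

Write $V^\eta$ for the closed $\eta$-neighborhood of $V$ in $\Pi$. For
every instance and every claim, either $V$ is validated by (ii), or
$V^{2\eta}$ is subject to \eqref{eq:lower}. Parts (i) and (iii) also give a
compression principle. If $V$ is closed and convex and $V^\eta$ can be
validated with fewer evaluations than \eqref{eq:lower}, then $V$ can be
validated with $2pq$ evaluations.

\begin{remark}[A margin or a bounded region is necessary]\label{rem:necessary}
Take $q=1$ and $P=0$. An instance is nonnegative and convex. If it vanishes
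at the vertices of a simplex containing the unit ball, it vanishes on that
ball. Hence $n+1$ evaluations at distance $n$ prove every true claim about
$P$. No exponential bound is possible when $\gamma=0$ and $D=\infty$.
\end{remark}

\section{How fast does the cost grow beyond the threshold?}\label{sec:rate}

The sets $\K_t(P)$ describe what can be proved with $e^{\Theta(nt)}$
evaluations.

\begin{theorem}[Order of the exponent]\label{thm:rate}
Let $P$ have margin $\gamma>0$, let $0<t\le\gamma/2$ and $0<\eta\le1$, and
assume $n\ge6\nu$.
\begin{enumerate}
\item[(i)] If $V$ meets $\K_t(P)$, then
$N_\infty(P,V)\ge(6pq)^{-1}\exp(n\gamma t/4)$.
\item[(ii)] If $V$ is convex and $\dist(V,\K_t(P))>\eta$, then
\[
N_\infty(P,V)\le Cpq\,n^2\eta^{-1/2}\exp(nt/\gamma).
\]
For arbitrary $V$ the bound is multiplied by $(C/\eta)^{2\nu^2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemmas~\ref{lem:hide}(b) and \ref{lem:hybrid}. For
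(ii), the grid argument above reduces the problem to closed convex $V$.

Put $\zeta=\eta/33$. The $2pq$ differences between the left and right sides
of \eqref{eq:K} are convex differentiable functions of $(\pi,Z)$. By
Lemma~\ref{lem:repair}, their maximum exceeds $\zeta$ throughout $M_V$.
Linearize each of them at a minimizer of that maximum. The maximum of the
linearizations has the same value and directional derivatives at this
point, so it also exceeds $\zeta$ throughout $M_V$.

Consider one linearization, with base vector $b^0$ and
$a^0=\nabla\psi_j(b^0)$, and drop the indices $i,j$. At a true profile of
any instance we have $G=Z^\top Z$, and the linearization equals
\begin{equation}\label{eq:linearized}
\psi(b^0)+\ip{a^0}{b-b^0}+\tfrac t2\|b-b^0\|^2-\alpha.
\end{equation}
It suffices to find evaluations that force \eqref{eq:linearized} to be at
most $\zeta$.

Take the vectors $u_l$ in \eqref{eq:cover} with $\tau=\sqrt{t/\gamma}$. Let
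$s$ range over the multiples of $\gamma\sqrt\zeta$ in $[0,2\gamma]$. For
each $a=a^0+su_l$, evaluate at $x=a+\nabla\varphi(a)$, so that $a_x=a$.
Every jet of an instance matching these data satisfies
\[
\alpha\ge\ip ab-\varphi(a)
\ge\psi(b^0)+\ip{a^0}{b-b^0}+s\ip{u_l}{b-b^0}-\frac{s^2}{2\gamma},
\]
because $\varphi$ is $(1/\gamma)$-smooth. Put $s_*=\gamma\tau\|b-b^0\|$,
which is at most $2\gamma$ since $\|b\|,\|b^0\|\le1$. For the best $l$ and
the grid value $s$ nearest to $s_*$, the last two terms sum to at least
\[
\frac t2\|b-b^0\|^2-\frac{(s-s_*)^2}{2\gamma}
\ge\frac t2\|b-b^0\|^2-\zeta.
\]
Thus \eqref{eq:linearized} is at most $\zeta$. Each of the $2pq$
linearizations uses at most $Cn^2\eta^{-1/2}\exp(nt/\gamma)$ evaluations.
\end{proof}

Let $t(V)$ be the supremum of the $t\in[0,\gamma/2]$ for which $V$ meets
$\K_t(P)$, and let $t(V)=0$ if there is none. Whenever
$t(V^\eta)<\gamma/2$, the theorem gives
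\[
\frac\gamma4\,n\,t(V)-O(1)
\le\log\bigl(1+N_\infty(P,V)\bigr)
\le\frac1\gamma\,n\,t(V^\eta)+O(\log n),
\]
with constants depending only on $\nu$ and $\eta$. In the remaining case
$V^\eta$ already requires $(6pq)^{-1}\exp(n\gamma^2/8)$ evaluations.

\section{Surrogate certificates and global bounds}\label{sec:applications}

For claims about function values at one point, the thresholds have closed
forms. We derive them directly from Lemma~\ref{lem:plant}, in the original
variables and with explicit constants. Write
\[
M_z^\lambda f(y):=f(z)+\ip{\nabla f(z)}{y-z}+\frac\lambda2\|y-z\|^2.
\]

\begin{lemma}[Realization of a quadratic model]\label{lem:one}
Let $f\in\F_{\mu,L}$ have margin $\gamma\ge0$. Fix $z\in\R^n$,
$\lambda\in\{\mu,L\}$, $h>0$ and $D\in(0,\infty]$, and put
\begin{equation}\label{eq:theta}
\theta:=\max\Bigl\{\sqrt{2\gamma h/\Delta},\ \frac h{\Delta D}\Bigr\}.
\end{equation}
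There are vectors $u_x$ of norm at most one with the following property.
For every $y$ there is $f'\in\F_{\mu,L}$ such that
$|f'(y)-M_z^\lambda f(y)|\le h$, and $f'=f$ near $x$ whenever
\[
\ip{y-z}{u_x}\le0,\qquad\text{or}\qquad
\|x-z\|\le D\ \text{ and }\ \ip{y-z}{u_x}<\theta.
\]
\end{lemma}

\begin{proof}
Passing to $-f\in\F_{-L,-\mu}$ if necessary, assume $\lambda=\mu$. Put
$P=(f-\frac\mu2\|\cdot\|^2)/\Delta$, and let $J$ be the jet at $y$ of the
tangent plane of $P$ at $z$. With $w=a_x-a_z$, formula \eqref{eq:I} gives
\[
\begin{aligned}
I(J_x,J)&=I(J_x,J_z)\ge0,\\
I(J,J_x)&=I(J_z,J_x)-\ip{y-z}w\ge\tfrac\gamma2\|w\|^2-\ip{y-z}w.
\end{aligned}
\]
Let $u_x=w/\|w\|$, or $u_x=0$ if $w=0$. If $I(J,J_x)\le-h/\Delta$, then
$w\ne0$ and
\[
\ip{y-z}{u_x}\ge\frac h{\Delta\|w\|}+\frac\gamma2\|w\|>0.
\]
Since $\|w\|\le\|x-z\|$, the middle expression is at least $\theta$ when
$\|x-z\|\le D$. Apply Lemma~\ref{lem:plant} with error $h/\Delta$, and use
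continuity in $x$.
\end{proof}

\subsection{The selected discrepancy}

Let $F,\widetilde F\in\F_{\mu,L}$ with $0<\mu<L$, and let $\varepsilon>0$
and $n\ge4$. We give the certifier both minima $m$ and $F^\star$, and
require soundness only on pairs having these minima. Put $\kappa=L/\mu$,
$s=m+\varepsilon-\widetilde F$, and
\[
\Lambda:=\max_{\A_\varepsilon}\,(F+\kappa s).
\]
The function $F+\kappa s$ is concave, so this is a smooth convex program.
Let $z$ be a maximizer.

\begin{theorem}[Best validatable surrogate certificate]\label{thm:surrogate}
The values and gradients at the single point $z$ prove
\[
F\le\Lambda\ \text{ on }\A_\varepsilon,\qquad
\delta_{+,\varepsilon}\le[\Lambda-T_\ell(m+\varepsilon)]_+.
\]
Conversely, let both objectives have margin $\gamma\ge0$, and let
$\eta=\omega(\kappa-1)\varepsilon$ with $\omega>0$. Consider either of the
claims $F\le\Lambda-\eta$ on $\A_\varepsilon$ and
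$\delta_{+,\varepsilon}\le\Lambda-T_\ell(m+\varepsilon)-\eta$. Validating
it with evaluations within distance $D$ of $z$ requires at least
\[
\frac16\exp\Bigl((n-3)\max\Bigl\{\frac{\gamma\omega}{4\kappa},\
\frac{\omega^2\varepsilon}{16\kappa^2\mu D^2}\Bigr\}\Bigr)
\]
evaluations.
\end{theorem}

\begin{proof}
Slater's condition gives $\tau\ge\kappa$ with
$\nabla F(z)=\tau\nabla\widetilde F(z)$ and $(\tau-\kappa)s(z)=0$. Let
$(F',\widetilde F')$ have the same data at $z$, and put
$s'=m+\varepsilon-\widetilde F'$. The function $F'+\tau s'$ is concave and
stationary at $z$, where it equals $\Lambda$. Hence $F'+s'\le\Lambda$
wherever $s'\ge0$. At such points
$T_\ell(\widetilde F')\ge T_\ell(m+\varepsilon)-s'$, and both upper bounds
follow.

For the converse, it suffices to hide a selected point with target value
above $\Lambda-\eta$, since such a point violates both claims. Put
$h=\eta/(2\kappa)$. If $s(z)\le h$, then $z$ itself is such a point and no
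sound certifier validates either claim. Otherwise let
\[
y=z+\varrho u,\qquad \varrho^2=2(s(z)-h)/\mu\le2\varepsilon/\mu.
\]
Apply Lemma~\ref{lem:one} to $F$ with $\lambda=L$ and to $\widetilde F$
with $\lambda=\mu$. Choose $u$ uniformly among the unit vectors orthogonal
to $\nabla\widetilde F(z)$ and to the two vectors $u_x$ attached to the
respective minimizers. Both minima are then preserved, and
\[
\begin{aligned}
\widetilde F'(y)&\le\widetilde F(z)+\tfrac\mu2\varrho^2+h=m+\varepsilon,\\
F'(y)&\ge F(z)+\tfrac L2\varrho^2-h=\Lambda-(\kappa+1)h>\Lambda-\eta.
\end{aligned}
\]
By \eqref{eq:cap}, a given evaluation detects a change with probability at
most $2\exp(-(n-3)\mu\theta^2/(4\varepsilon))$. Substitute
$h/\Delta=\omega\varepsilon/(2\kappa\mu)$ in \eqref{eq:theta} and use
Lemma~\ref{lem:hybrid}.
\end{proof}

Now let $m=\ell-c$ with $c>0$, and put $g=F^\star-\ell$ and
$c_\varepsilon=\min\{c,\varepsilon\}$. By \cite[Theorems~3.1 and 4.3]{BAS},
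a budget $\delta$ is feasible exactly when
$\delta-g\ge(\mu/L)c_\varepsilon$, and curvature can improve the general
certificate only when $c<\varepsilon$ and $\delta-g<c$. For budgets that
must be validated, the factor $\mu/L$ disappears.

\begin{corollary}[Sharp validation barrier]\label{cor:barrier}
Suppose that $\widetilde F$ is known completely and that $F$ has margin
$\gamma\ge0$. Let $0<\omega\le1$. Validating
$\delta_{+,\varepsilon}\le g+(1-\omega)c_\varepsilon$, with evaluations
within distance $D$ of the surrogate minimizer, requires at least
\[
\frac13\exp\Bigl((n-2)\max\Bigl\{\frac{\gamma\omega}2,\
\frac{\omega^2c_\varepsilon}{4LD^2}\Bigr\}\Bigr)
\]
evaluations of $F$. For $\omega=0$, one evaluation suffices on some
instances.
\end{corollary}

\begin{proof}
Let $z$ now be the surrogate minimizer, and put
$y=z+\sqrt{2c_\varepsilon/L}\,u$ for a unit vector $u$. Smoothness gives
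$\widetilde F(y)\le\min\{\ell,m+\varepsilon\}$. Apply Lemma~\ref{lem:one}
to $F$ with $\lambda=L$ and $h<\omega c_\varepsilon$. Take $u$ uniform and
orthogonal to $\nabla F(z)$ and to the vector $u_x$ at the target
minimizer. Then $F^\star$ is preserved and
$F'(y)-\ell\ge g+c_\varepsilon-h$, which violates the budget. An evaluation
detects the change with probability at most
$\exp(-(n-2)L\theta^2/(4c_\varepsilon))$. Use Lemma~\ref{lem:hybrid} and
$\Delta\le L$, and let $h\uparrow\omega c_\varepsilon$.

For sharpness, take $\widetilde F=m+\frac L2\|\cdot\|^2$ and a target
minimized at the origin. One evaluation there proves
$F-F^\star\le\widetilde F-m$, and hence
$\delta_{+,\varepsilon}\le g+c_\varepsilon$.
\end{proof}

\begin{remark}[A numerical example]
Extend the pair of \cite[Remark~6.3]{BAS} to $\R^n$ by
\[
F(x)=\tfrac12\|x-e/50\|^2,\qquad \widetilde F(x)=2\|x\|^2-1,\qquad \|e\|=1,
\]
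with $(\mu,L,\ell,\varepsilon)=(1,4,0,13/10)$. The true discrepancy does
not depend on $n$ and is below $0.27$. On the other hand,
$\Lambda=26/5+2/9375$. As $n\to\infty$, subexponentially many evaluations
in a ball of fixed radius validate no fixed budget below $4.9$. If the
surrogate is known completely, they still validate none below $1$.
\end{remark}

\subsection{Boxes, product grids and balls}

Let $S$ be either a product of $n$ compact subsets of $\R$, each of
diameter at most $w$, or a closed Euclidean ball of radius $R$ with
$n\ge2$. Put $\sigma^2=w^2/4$ in the first case and $\sigma^2=R^2/(n-1)$ in
the second. Product sets are not described by a bounded number of inner
products, but independent coordinates can replace the random direction.

\begin{theorem}[Optimality of one quadratic model]\label{thm:global}
Let $f\in\F_{\mu,L}$ have margin $\gamma\ge0$. Then
\begin{equation}\label{eq:global}
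\Lambda_S:=\min_{z\in\R^n}\max_{y\in S}M_z^Lf(y)
=\max_Y\Bigl\{f(\E Y)+\frac L2\E\|Y-\E Y\|^2\Bigr\},
\end{equation}
where $Y$ ranges over random vectors in $S$. One evaluation, at the mean
$z$ of a maximizing $Y$, proves $f\le\Lambda_S$ on $S$. For $\eta>0$,
validating $f\le\Lambda_S-\eta$ on $S$ with evaluations within distance $D$
of $z$ requires at least
\[
\frac13\exp\Bigl(\frac1{\sigma^2}
\max\Bigl\{\frac{\gamma\eta}\Delta,\ \frac{\eta^2}{2\Delta^2D^2}\Bigr\}\Bigr)
\]
evaluations.
\end{theorem}

\begin{proof}
The function $f_0=f-\frac L2\|\cdot\|^2$ is concave, and the right side of
\eqref{eq:global} maximizes $f_0(\E Y)+\frac L2\E\|Y\|^2$. A maximizing law
exists by compactness. Let $z$ be its mean and $\Lambda'$ its value.
Differentiating toward point masses gives
\[
M_z^Lf(y)\le\E M_z^Lf(Y)=\Lambda'\qquad(y\in S).
\]
Hence $M_z^Lf(Y)=\Lambda'$ almost surely. For every $z'$, concavity of
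$f_0$ gives $\E M_{z'}^Lf(Y)\ge\Lambda'$. This proves \eqref{eq:global}.
Every function of the class with the same data at $z$ lies below $M_z^Lf$,
which proves the upper bound.

Only the mean and variance of $Y$ enter the maximum. On a product set we
may therefore take independent coordinates. On a ball centered at the
origin we may take $Y-z$ uniform on a sphere in a hyperplane orthogonal to
$z$. Hoeffding's inequality and \eqref{eq:cap}, respectively, give
\[
\mathbb P\{\ip{Y-z}{u_x}\ge\theta\}\le\exp\bigl(-\theta^2/(2\sigma^2)\bigr).
\]
Apply Lemma~\ref{lem:one} with $y=Y$, $\lambda=L$ and $h<\eta$, then
Lemma~\ref{lem:hybrid}, and let $h\uparrow\eta$.
\end{proof}

For $S=[0,1]^n$ and $L\ge0$,
\[
\Lambda_S=\max_{z\in S}\Bigl\{f(z)+\frac L2\sum_{i=1}^nz_i(1-z_i)\Bigr\}
\]
is the $\alpha$BB bound before any branching. On every objective, lowering
it by $\omega\Delta n$ requires at least $\frac13\exp(2\omega^2n)$
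evaluations in the cube. This applies to any branching or cutting strategy
whose information consists of evaluations and the global curvature bounds.

\subsection{Guarantees for first-order methods}

Fix $0\le\mu<L$ and a method
$x_k=x_0-\sum_{i<k}h_{ki}\nabla f(x_i)$, $1\le k\le K$, with constant
coefficients. Let $W$ be its performance-estimation value. This is the
supremum of $f(x_K)-f(x^\star)$ over all dimensions, all $f\in\F_{\mu,L}$
with a minimizer $x^\star$, and all $x_0$ with $\|x_0-x^\star\|\le1$.

\begin{corollary}[Worst-case bounds on every instance]\label{cor:pep}
For each $\eta>0$ there are $c_0>0$ and $n_0$, depending only on
$\eta,\mu,L$ and the method, with the following property. Let $n\ge n_0$,
and let $f\in\F_{\mu,L}$ have a minimizer $x^\star$ and margin
$\gamma\ge0$. Validating
\[
f(x_K)-f(x^\star)\le W-\eta\qquad\text{whenever }\|x_0-x^\star\|\le1,
\]
with evaluations within distance $D$ of $x^\star$, requires at least
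$c_0\exp(c_0n\max\{\gamma,D^{-2}\})$ evaluations.
\end{corollary}

\begin{proof}
Choose a function of the class and a run with value above $W-\eta/2$. Let
$R$ bound the distance of its iterates from its minimizer. Normalize this
function and $f$ at their minimizers, with radius $R$, and let $\pi\in\Pi$
be the profile of the run. No anchors are needed. Hence $Z=0$ is admissible
for every profile, and $\K_0(P)=\Pi$ for the instance $P$ obtained from
$f$.

Points whose profile is within $\eta'\le1$ of $\pi$ satisfy the initial
condition and the recursion up to $O(\sqrt{\eta'})$, because squared
residuals are linear in the profile. Gradients are $L$-Lipschitz, so an
exact run from a nearby admissible starting point has final value above
$W-\eta/2-O(\sqrt{\eta'})$. For small $\eta'$, an instance with such a
profile therefore violates the claim. Apply
Theorem~\ref{thm:threshold}(iii) to the $\eta'$-neighborhood of $\pi$.
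\end{proof}

\section{Discussion and conclusion}

Three nested sets describe an instance. Its true profiles determine which
claims hold. The interpolation set $\Pi$ determines which claims follow
from the curvature bounds and the initial evaluation. Between them,
$\K_0(P)$ determines which claims can be validated in high dimension.
Theorem~\ref{thm:threshold} shows that a dimension-free procedure reaches
this set and that no subexponential procedure goes further.
Theorem~\ref{thm:rate} gives the order of the cost of doing so.

For surrogate certification, this settles the validation question raised in
\cite{BAS}. The optimal bounds are values of one convex program, and the
budgets at which the fixed-curvature envelope gives a strict gain are never
cheap. Reaching them efficiently requires information beyond evaluations
and the constants $\mu,L$, such as an analytic error estimate or
low-dimensional structure.

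The results count evaluations rather than arithmetic operations, although
each round of the certifier is a semidefinite program when $V$ is
semidefinite representable. The power of $\eta$ in
Theorem~\ref{thm:threshold}(ii) has not been optimized, and the two
exponents in Theorem~\ref{thm:rate} differ by a factor of order
$\gamma^{-2}$. Bounds on higher derivatives give the certifier more
information, and the corresponding threshold is not determined here.

\begin{thebibliography}{99}
\small

\bibitem{Adjiman}
C.~S. Adjiman, S. Dallwig, C.~A. Floudas and A. Neumaier,
A global optimization method, $\alpha$BB, for general twice-differentiable
constrained NLPs, I, \emph{Comput. Chem. Eng.} 22 (1998).

\bibitem{BCG}
F. Bachoc, T. Cesari and S. Gerchinovitz,
Instance-dependent bounds for zeroth-order Lipschitz optimization with
error certificates, \emph{NeurIPS} (2021), arXiv:2102.01977.

\bibitem{Ball}
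K. Ball, An elementary introduction to modern convex geometry, in
\emph{Flavors of Geometry}, Cambridge University Press, 1997.

\bibitem{BW}
K. B\"or\"oczky, Jr. and G. Wintsche, Covering the sphere by equal
spherical balls, in \emph{Discrete and Computational Geometry: The
Goodman--Pollack Festschrift}, Springer, 2003.

\bibitem{BAS}
K. Bounja, B. Achchab and A. Sakat, One-sided certification of surrogate
near-minimizers: exact worst-case envelopes under strong convexity and
smoothness, arXiv:2604.05678 (2026).

\bibitem{Brieden}
A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lov\'asz and
M. Simonovits, Deterministic and randomized polynomial-time approximation
of radii, \emph{Mathematika} 48 (2001).

\bibitem{DT}
Y. Drori and M. Teboulle, Performance of first-order methods for smooth
convex minimization: a novel approach, \emph{Math. Program.} 145 (2014).

\bibitem{GSW}
B. Grimmer, K. Shu and A.~L. Wang, Beyond minimax optimality: a subgame
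perfect gradient method, arXiv preprint (2024).

\bibitem{HJL}
P. Hansen, B. Jaumard and S.-H. Lu, On the number of iterations of
Piyavskii's global optimization algorithm, \emph{Math. Oper. Res.} 16
(1991).

\bibitem{MF}
C.~D. Maranas and C.~A. Floudas, Global minimum potential energy
conformations of small molecules, \emph{J. Global Optim.} 4 (1994).

\bibitem{Moreau}
J.-J. Moreau, Proximit\'e et dualit\'e dans un espace hilbertien,
\emph{Bull. Soc. Math. France} 93 (1965).

\bibitem{NY}
A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method
Efficiency in Optimization}, Wiley, 1983.

\bibitem{Rockafellar}
R.~T. Rockafellar, \emph{Convex Analysis}, Princeton University Press,
1970.

\bibitem{Shor}
N.~Z. Shor, Quadratic optimization problems, \emph{Soviet J. Comput.
Systems Sci.} 25 (1987).

\bibitem{SF}
S. Singla and S. Feizi, Second-order provable defenses against adversarial
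attacks, \emph{ICML} (2020), arXiv:2006.00731.

\bibitem{THG}
A.~B. Taylor, J.~M. Hendrickx and F. Glineur, Smooth strongly convex
interpolation and exact worst-case performance of first-order methods,
\emph{Math. Program.} 161 (2017).

\bibitem{Vinod}
A.~P. Vinod, A. Israel and U. Topcu, Constrained, global optimization of
functions with Lipschitz continuous gradients, arXiv:2011.08997 (2020).

\bibitem{Wells}
J.~C. Wells, Differentiable functions on Banach spaces with Lipschitz
derivatives, \emph{J. Differential Geom.} 8 (1973).

\bibitem{Zhao}
R. Zhao, The instance-dependent price of certified Lipschitz optimization,
arXiv:2612.00986 (2026).

\end{thebibliography}

\end{document}
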